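\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,hmargin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bc}{\tilde\beta_c}
\newcommand{\HT}{H_{\mathrm{TAP}}}
\newcommand{\gsp}{\nabla_{\mathrm{sp}}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GOE}{GOE}

\begin{document}

\title[Unstable directions of the TAP energy]{Phase diagram for the number of unstable directions of the TAP energy of spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We measure how far the Thouless--Anderson--Palmer (TAP) energy of a spherical spin glass is from being concave by the largest number $K_N$ of positive eigenvalues of its Hessian at any point. Equivalently, $K_N$ is the largest index of a TAP solution in an external field that may depend on the disorder.

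For polynomial mixtures of degree at least three we find two phases. They meet at the inverse temperature $\bc$ beyond which Plefka's condition fails at some radius. (1) For $\beta<\bc$, $K_N$ stays bounded. If the mixture has no quadratic term, it diverges like $\frac34\tau^{-3}\log(1/\tau)$ as $\tau=1-\beta/\bc\downarrow0$, and we determine the critical window. (2) For $\beta>\bc$ we have $K_N\sim\sqrt{N\log N/(6\pi)}$ in probability, independently of the mixture and the temperature.

For pure $p$-spin models with $p\ge3$ and $\beta\ge\bc$, allowing only fields of strength at most $N^{-a}$ multiplies the constant in (2) by $\sqrt{(1-12a)_+}$.
\end{abstract}

\maketitle

\section{Introduction}

The approach of Thouless, Anderson and Palmer \cite{TAP} describes a mean field spin glass by a random function of the magnetization, whose stable critical points represent the states of the system. Its spherical version goes back to \cite{KPV,CS}. This function can have exponentially many local maxima, and yet the limiting spectral distribution of its Hessian is carried by $(-\infty,0]$ at every point. In this article we ask how many unstable directions this limit can hide.

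Let $\xi(x)=\sum_{p=2}^Pa_px^p$ with $a_p\ge0$, $a_P>0$ and $P\ge3$. Let $H_N$ be the centered Gaussian field on the unit ball of $\R^N$ with $\E[H_N(x)H_N(y)]=N\xi(x\cdot y)$. For $\beta>0$ and $q=|m|^2<1$ the TAP energy is
\[
\HT(m)=\beta H_N(m)+\frac N2\log(1-q)+\frac{N\beta^2}2\big(\xi(1)-\xi(q)-(1-q)\xi'(q)\big).
\]
The \emph{index} $\ind(m)$ is the number of positive eigenvalues of $\nabla^2\HT(m)$. We study
\[
K_N(\beta)=\max_{|m|<1}\ind(m).
\]
Thus $\HT$ is concave exactly when $K_N(\beta)=0$. A \emph{TAP solution in the external field} $\mathbf b\in\R^N$ is a critical point of $\HT(m)+N\mathbf b\cdot m$. Every $m$ is a solution for one field, so $K_N(\beta)$ is also the largest index of a TAP solution over all fields.

Put $w(q)=\beta(1-q)\sqrt{\xi''(q)}$. Plefka's condition \cite{Ple} is $w(q)\le1$. It holds at all radii if and only if $\beta\le\bc$, where
\[
\bc=\Big(\max_{q\in[0,1]}(1-q)\sqrt{\xi''(q)}\Big)^{-1}.
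\]
Some of our statements assume that
\begin{equation}\label{A}\tag{A}
\text{this maximum is attained at some }q>0,
\end{equation}
which is automatic when $a_2=0$.

For $\xi(x)=x^p$, Belius and Schmidt \cite{BS} found the phase diagram of the TAP variational principle, with thresholds $\beta_c<\bc<\beta_d<\beta_s$. There $\bc$ has an auxiliary role. It marks where TAP solutions reach the threshold energy $E_\infty=2\sqrt{(p-1)/p}$, but the maximizer of the variational principle does not change at $\bc$. We show that $\bc$ is the critical point for $K_N$.

\begin{thm}[Phase of bounded index]\label{thm:high}
If $\beta<\bc$, there is a $C=C(\xi,\beta)$ with $\PP(K_N(\beta)\le C)\to1$. If \eqref{A} holds, then for every $\eps>0$ there is a $\tau_0>0$ such that for each fixed $\tau\in(0,\tau_0)$
\[
\lim_{N\to\infty}\PP\left(\left|\frac{K_N((1-\tau)\bc)}{\frac34\tau^{-3}\log(1/\tau)}-1\right|\le\eps\right)=1 .
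\]
\end{thm}

Beyond $\bc$ the answer depends neither on $\beta$ nor on $\xi$.

\begin{thm}[Phase of diverging index]\label{thm:low}
If $\beta>\bc$, or if $\beta=\bc$ and \eqref{A} holds, then
\[
\frac{K_N(\beta)}{\sqrt{N\log N}}\to\frac1{\sqrt{6\pi}}\quad\text{in probability.}
\]
\end{thm}

The assumption $P\ge3$ is needed. For $\xi(x)=x^2$ the Hessian of $H_N$ is a single GOE matrix, and $K_N(\beta)$ is tight.

To describe the crossover, let $s\in\R$, $\omega\ge0$, $y_\pm=\frac12(s\pm\sqrt{s^2+4\omega})$ and
\begin{equation}\label{param}
\kappa=\frac1\pi\int_s^{y_+}\sqrt{\frac{\omega}{y-s}-y}\;dy,\qquad
\psi=\int_{y_-}^s\sqrt{y+\frac\omega{s-y}}\;dy .
\end{equation}
Both integrals increase strictly to infinity with $\omega$. Eliminating $\omega$ defines $\psi(\kappa,s)$ for $\kappa\ge\frac2{3\pi}(-s)_+^{3/2}$. We put $\psi=0$ for smaller $\kappa\ge0$, and set
\[
J(\kappa,s)=\int_0^\kappa\psi(\kappa',s)\,d\kappa' .
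\]
When $s=0$ the substitution $y\to-y$ gives $\psi=\pi\kappa$, so $J(\kappa,0)=\pi\kappa^2/2$.

\begin{thm}[Critical window]\label{thm:window}
Assume \eqref{A}. Let $\beta_N=(1-\tau_N)\bc$, where $0\le\tau_N\to0$ and $\tau_N(N/\log N)^{1/6}\to t\in[0,\infty]$.
\begin{enumerate}
\item If $t<\infty$, then $K_N(\beta_N)/\sqrt{N\log N}$ converges in probability to the unique $\kappa$ with $J(\kappa,t^2)=1/12$.
\item If $t=\infty$, then $\tau_N^3K_N(\beta_N)/\log(1/\tau_N)\to3/4$ in probability.
\end{enumerate}
\end{thm}

Our last result says how strong a field is needed to produce such unstable solutions. An ordinary external field has $|\mathbf b|$ of order one. Let
\[
K_N(\beta,a)=\max\{\ind(m):|\nabla\HT(m)|\le N^{1-a}\}
\]
be the largest index of a TAP solution over all fields with $|\mathbf b|\le N^{-a}$. The field may depend on the disorder.

\begin{thm}[TAP solutions in weak fields]\label{thm:field}
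Let $\xi(x)=x^p$ with $p\ge3$, and let $\beta\ge\bc$ and $a\ge0$. Then
\[
\frac{K_N(\beta,a)}{\sqrt{N\log N}}\to\sqrt{\frac{(1-12a)_+}{6\pi}}\quad\text{in probability.}
\]
\end{thm}

The solutions that we construct for $a<1/12$ have $|m|^2=q_{\min}$, the largest root of $w(q)=1$, and $H_N(m/|m|)=N(E_\infty+o(1))$. In the notation of \cite{BS} they satisfy $|m|^2\in D_\beta$ and have TAP energy $N(U_{\min}+o(1))$. Table \ref{tab} summarizes the phase diagram.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
$\tau=1-\beta/\bc$ & Size of $K_N(\beta)$ & Uses \eqref{A}\\ \hline\hline
$\tau>0$ fixed & bounded & no\\ \hline
$(\log N/N)^{1/6}\ll\tau\ll1$ & $\frac34\tau^{-3}\log(1/\tau)$ & yes\\ \hline
$\tau=t(\log N/N)^{1/6}$, $t\ge0$ & $\kappa\sqrt{N\log N}$ with $J(\kappa,t^2)=\frac1{12}$ & yes\\ \hline
$\tau<0$ fixed & $\sqrt{N\log N/(6\pi)}$ & no\\ \hline
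\end{tabular}
\medskip
\caption{The largest index for polynomial mixtures of degree at least three.}\label{tab}
\end{table}

\subsection{Relation to earlier work}
TAP solutions of the pure model with fixed index and no field were counted on average by Cavagna, Giardina and Parisi \cite{CGP}, and rigorously by Auffinger, Ben Arous and \v Cern\'y \cite[Section 6]{ABC}. Second moments for the corresponding critical points of $H_N$ are due to Subag \cite{Sub17} and to Auffinger and Gold \cite{AG}. For the Sherrington--Kirkpatrick model, concavity of the TAP energy is studied by Gufler, Schertzer and Schmidt \cite{GSS}. For spherical models with $\beta<\bc$, Huang, Montanari and Pham \cite{HMP} prove local concavity near the TAP solutions that arise in stochastic localization.

The closest estimate that is uniform over the ball is Subag's observation \cite{Sub21} that GOE large deviations at speed $N^2$ control the bulk spectrum of $\nabla^2H_N$ at all points at once. This argument gives $K_N=o(N)$. We know of no earlier work that determines the order of $K_N$.

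Our proof needs the probability that one GOE matrix has many eigenvalues beyond the edge. Constrained Coulomb gases of this kind appear in \cite{MNSV}, and large deviations of the limiting Airy process are studied in \cite{Zho}. We derive the finite $N$ estimate that we need by classical weighted polynomial methods \cite{ST}. The main work is to find the distance over which such an event stays correlated as the point moves. For this we use the eigenvector moment flow of Bourgade and Yau \cite{BY}. Combining a lossy second moment with concentration is an idea of Frieze \cite{Fri}.

\subsection{Further results and structure of paper}
Theorem \ref{thm:matrix} is a statement about contractions of Gaussian tensors that does not refer to the TAP energy. It implies Theorems \ref{thm:high}--\ref{thm:window}, as we show in Section \ref{sec:red}, after a heuristic in Section \ref{sec:heur} and preliminaries in Section \ref{sec:prel}. Section \ref{sec:edge} treats a single matrix. Sections \ref{sec:up}--\ref{sec:low} prove Theorem \ref{thm:matrix}, and Section \ref{sec:field} proves Theorem \ref{thm:field}.

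We do not determine the exact value of $K_N(\beta)$ at fixed $\beta<\bc$, nor the order of $K_N(\beta,a)$ for $a\ge1/12$.

\section{Heuristic derivation of the constant}\label{sec:heur}

This section is not used in the proofs. At a radius where $w(q)=1$, the index is essentially the number of eigenvalues of a GOE matrix above the edge $2$. At a given point there are $k$ of them with probability about $e^{-\pi k^2/2}$. They disturb the spectrum in a window of width $(k/N)^{2/3}$, which is roughly $N^{-1/3}$ when $k$ is roughly $\sqrt N$.

Moving the point by a distance $d$ acts on the matrix like Dyson Brownian motion run for time $d^2$. A disturbance of width $\ell$ at the edge relaxes in time $\sqrt\ell$. So the event is forgotten at distance $N^{-1/12}$, and the sphere offers about $N^{N/12}$ independent trials. The balance $\pi k^2/2=\frac1{12}N\log N$ gives Theorem \ref{thm:low}. A net based only on Lipschitz continuity would have mesh $N^{-1/3}$ and would overestimate $k$ by a factor $2$.

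Requiring the gradient to be of size $N^{-a}$ keeps a fraction $N^{-aN}$ of the trials. This gives Theorem \ref{thm:field}.

\section{Preliminaries}\label{sec:prel}

Constants $c,C>0$ may depend on $\xi$ and on fixed parameters such as $\eps,\eta$, but not on $N$. Inequalities are claimed for large $N$. \emph{With high probability} (w.h.p.) means with probability at least $1-e^{-\sqrt N}$ for all large $N$.

\subsection{Gaussian matrices}
For a symmetric matrix $G$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\nu(G,z)=\#\{i:\lambda_i>z\}$. By interlacing, compression to a subspace of codimension $j$ lowers $\nu$ by at least $0$ and at most $j$. By the Hoffman--Wielandt inequality, the vector of eigenvalues is $1$-Lipschitz in the Frobenius norm.

We write $\GOE(n)$ for the $n\times n$ GOE with entry variances $(1+\delta_{ij})/N$, whatever $n$ is. It is $\sqrt{2/N}$ times a standard Gaussian for the Frobenius inner product. Let
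\[
\mathcal P=\{Q(x)e^{-Nx^2/4}:Q\text{ a real polynomial of degree less than }N\}\subset L^2(\R).
\]
We use three known results.
\begin{itemize}
\item[(R1)] \cite{FR} Superimpose the spectra of independent $\GOE(N)$ and $\GOE(N+1)$ matrices and keep the even-numbered points. The result has the GUE law, with density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i\le N} e^{-N\lambda_i^2/2}$.
\item[(R2)] \cite{HKPV} The number of these GUE points above $z$ is distributed as a sum of independent Bernoulli variables. Their parameters $\pi_1(z)\ge\dots\ge\pi_N(z)$ are the eigenvalues of the quadratic form $f\mapsto\int_z^\infty f^2$ on $\mathcal P$.
\item[(R3)] \cite[Theorem 2.3 and Section 3]{BY} Let $G_t$ be the stationary Ornstein--Uhlenbeck process with $\GOE(n)$ marginals and correlation $e^{-t/2}$, with eigenvectors $u_i(t)$. Its eigenvalues never collide. Given $G_0$ and the eigenvalue paths, for any vector $v$ the conditional means $f_t(i)$ of $(v\cdot u_i(t))^2$ solve
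\begin{equation}\label{flow}
\partial_tf_t(i)=\sum_{j\ne i}\frac{f_t(j)-f_t(i)}{N(\lambda_i(t)-\lambda_j(t))^2}.
\end{equation}
\end{itemize}
Equation \eqref{flow} is It\^o's formula applied to \cite[(2.3)]{BY}. That paper treats matrix Brownian motion, of which $G_t$ is a deterministic rescaling and time change.

\subsection{The Hamiltonian and its Hessian}
Let $g$ be an array of independent standard Gaussians, and for $2\le p\le P$ let $h_p(x)=N^{-1/2}\sum g^{(p)}_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}$. We take $H_N=N\sum_p\sqrt{a_p}\,h_p$. For unit vectors $\alpha=(\alpha_2,\dots,\alpha_P)$ and $x\in S_{N-1}$ put
\[
\widetilde M_\alpha(x)=\sum_{p=2}^P\alpha_p\frac{\nabla^2h_p(x)}{\sqrt{p(p-1)}},
\]
and let $M_\alpha(x)$ be its compression to $x^\perp$. By homogeneity $\nabla h_p(x)=ph_p(x)x+\gsp h_p(x)$, where $\gsp$ is the spherical gradient. Differentiating the covariance gives the first two facts below.
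\begin{itemize}
\item[(H1)] $M_\alpha(x)$ is a $\GOE(N-1)$ matrix. It is independent of $(\sqrt Nh_p(x),\sqrt{N/p}\,\gsp h_p(x))$, which is a standard Gaussian vector of $\R\times x^\perp$.
\item[(H2)] Let $x\cdot y=r$, and let $G,G'$ be the compressions of $M_\alpha(x),M_\alpha(y)$ to an $(N-2)$-dimensional space orthogonal to $x$ and $y$. They are jointly Gaussian $\GOE(N-2)$ matrices with entrywise correlation $\rho(r)=\sum_p\alpha_p^2r^{p-2}$. The pair is independent of $(\nabla h_p(x),\nabla h_p(y))$.
\item[(H3)] With probability at least $1-e^{-cN}$, the derivatives of each $h_p$ of order at most three have operator norm at most $C$ on the unit ball \cite[Proposition 2.12]{HS}.
\item[(H4)] For fixed $x$, the linear maps from $g$ to $\nabla h_p(x)$ and to $M_\alpha(x)$ have norm at most $C/\sqrt N$ in the Euclidean and Frobenius norms. This is the Cauchy--Schwarz inequality.
\end{itemize}

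\subsection{The rate function and the scales}
By \eqref{param}, $\psi$ is continuous on $[0,\infty)\times\R$, and for $\lambda>0$
\begin{equation}\label{hom}
\psi(\lambda^3\kappa,\lambda^2s)=\lambda^3\psi(\kappa,s),\qquad J(\lambda^3\kappa,\lambda^2s)=\lambda^6J(\kappa,s),\qquad\psi(0,s)=\tfrac23s_+^{3/2}.
\end{equation}
The function $J(\cdot,s)$ is convex. For $s\ge0$ it is strictly convex, and $J(\kappa,s)\asymp\kappa^2+\kappa s^{3/2}$.

Throughout, $\sigma=\sigma_N\ge0$ is a sequence tending to zero, and
\[
\theta=\max\{\sqrt\sigma,(\log N/N)^{1/6}\},\qquad L=\log(1/\theta).
\]
Then $\theta\to0$, $L\to\infty$ and $L\le\log N\le N\theta^6$. For fixed $b\in(0,1]$ define the real number $k_b$ by
\begin{equation}\label{kb}
N^2J(k_b/N,\sigma)=bNL/2 .
\end{equation}
The order of $J$ gives $k_b\asymp\min\{\sqrt{NL},L\sigma^{-3/2}\}$. Hence
\begin{equation}\label{scales}
k_b\asymp L\theta^{-3},\qquad L\theta^{-3}\le\sqrt{NL}\le N\theta^3 .
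\end{equation}

\section{Deterministic reduction to a field of matrices}\label{sec:red}

For $q\in(0,1)$ let $\alpha(q)$ be the unit vector with $\alpha_p(q)=(a_pp(p-1)q^{p-2}/\xi''(q))^{1/2}$. Since $P\ge3$ we have $\alpha_2(q)<1$.

\begin{lem}\label{lem:red}
Let $m=\sqrt q\,x$ with $q\in(0,1)$ and $|x|=1$, and let $w=w(q)$. Then
\[
\ind(m)-\nu\big(M_{\alpha(q)}(x),\,w+1/w\big)\in\{0,1\}.
\]
\end{lem}
\begin{proof}
Since $\frac1{1-q}+\beta^2(1-q)\xi''(q)=\beta\sqrt{\xi''(q)}\,(w+1/w)$, we have
\begin{equation}\label{grad}
N^{-1}\nabla\HT(m)=\beta N^{-1}\nabla H_N(m)-\beta\sqrt{\xi''(q)}\,(w+1/w)\,m .
\end{equation}
So the compression of $N^{-1}\nabla^2\HT(m)$ to $x^\perp$ is $\beta\sqrt{\xi''(q)}\,(M_{\alpha(q)}(x)-w-1/w)$. Now apply interlacing.
\end{proof}

The index is lower semicontinuous, so $m=0$ can be omitted in the definition of $K_N$. Put
\[
K(\alpha,\sigma)=\max_{|x|=1}\nu(M_\alpha(x),2+\sigma).
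\]

\begin{thm}[Largest number of outliers]\label{thm:matrix}
Let $0\le\sigma_N\to0$ and $\eps>0$, and let $k_1$ be given by \eqref{kb}.
\begin{enumerate}
\item W.h.p.\ $\max_\alpha K(\alpha,\sigma)\le(1+\eps)k_1$.
\item For each fixed $\alpha$ with $\alpha_2^2<1$, w.h.p.\ $K(\alpha,\sigma)\ge(1-\eps)k_1$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorems \ref{thm:high}--\ref{thm:window}]
If $\beta>\bc$, take $\sigma=0$ and $q_0\in(0,1)$ with $w(q_0)=1$. If $\beta=(1-\tau)\bc$ with $\tau\ge0$, take $\sigma=\tau^2/(1-\tau)$, and under \eqref{A} let $q_0>0$ be a maximizer. In both cases $w+1/w\ge2+\sigma$, with equality at $q_0$. By Lemma \ref{lem:red},
\begin{equation}\label{sand}
K(\alpha(q_0),\sigma)\le K_N(\beta)\le1+\max_\alpha K(\alpha,\sigma),
\end{equation}
and the upper bound does not need \eqref{A}. It remains to evaluate $k_1$.

Let $\lambda=(\log N/N)^{1/6}$. If $\sigma/\lambda^2\to t^2<\infty$, then $L\sim\frac16\log N$. By \eqref{hom} and \eqref{kb},
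\[
J\big(k_1/\sqrt{N\log N},\,\sigma/\lambda^2\big)=\frac{L}{2\log N}\to\frac1{12}.
\]
This proves Theorem \ref{thm:low} and Theorem \ref{thm:window}(1). If $\sigma/\lambda^2\to\infty$, then $k_1=o(N\sigma^{3/2})$ by \eqref{scales}. Hence $N^2J(k_1/N,\sigma)\sim\frac23k_1N\sigma^{3/2}$, and
\begin{equation}\label{lin}
k_1\sim\tfrac34\sigma^{-3/2}\log(1/\sqrt\sigma).
\end{equation}
This proves Theorem \ref{thm:window}(2).

Given $\eps$, the bounds of Theorem \ref{thm:matrix}, with $k_1$ replaced by the right side of \eqref{lin}, also hold w.h.p.\ for every small enough fixed $\sigma>0$. Otherwise there would be $\sigma^{(j)}\downarrow0$ and arbitrarily large $N_j$ at which one of them fails with probability above $e^{-\sqrt{N_j}}$. Choosing $N_j$ so large that \eqref{lin} applies would contradict Theorem \ref{thm:matrix}. Theorem \ref{thm:high} now follows from \eqref{sand}, since $K(\alpha,\sigma)$ is nonincreasing in $\sigma$.
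\end{proof}

\section{Eigenvalues of one matrix beyond the edge}\label{sec:edge}

\subsection{Weighted polynomials}
Let $z$ be close to $2$ and let $\gamma>0$ be small. The equation $(x^2-4)(x-z)=\gamma$ has roots $e_1<e_2<z<e_3$ in $(-3,3)$. Let
\[
Y(\zeta)=\sqrt{\zeta^2-4-\frac\gamma{\zeta-z}}=\sqrt{(\zeta-e_1)(\zeta-e_2)}\,\sqrt{\frac{\zeta-e_3}{\zeta-z}}
\]
be the branch with cuts $[e_1,e_2]$ and $[z,e_3]$ and with $Y=\zeta-2/\zeta+O(\zeta^{-2})$ at infinity. Its boundary value from above is $i|Y|$ on both cuts. Hence $(\zeta-Y)/2=\int(\zeta-y)^{-1}\mu_\gamma(dy)$, where $\mu_\gamma$ is the probability measure with density $|Y|/2\pi$ on the cuts. Put
\[
\varphi_\gamma(x)=\frac{x^2}4-\int\log|x-y|\,\mu_\gamma(dy)+\text{const}.
\]
Then $\varphi_\gamma'=\frac12\operatorname{Re}Y$. This is negative to the left of $e_1$, zero on the cuts, and positive on $(e_2,z)$ and to the right of $e_3$. We choose the constant so that $\varphi_\gamma=0$ on $[e_1,e_2]$. Then $\varphi_\gamma\ge0$, and
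\[
\varphi_\gamma=\Delta:=\frac12\int_{e_2}^z|Y|\ \text{ on }[z,e_3],\qquad\varphi_\gamma\ge\Delta\ \text{ on }[z,\infty).
\]
For $\gamma=0$ let $\mu_0$ be the semicircle law on $[-2,2]$, and define $\varphi_0$ in the same way. It vanishes on $[-2,2]$, and $\varphi_0(2+s)\ge\frac23s^{3/2}$ for $s\ge0$. In all cases $|\varphi_\gamma'(x)|\ge c|x|$ for $|x|\ge3$, which controls the tails of the integrals below.

\begin{lem}\label{lem:interp}
Define $x_1>\dots>x_N$ by $\mu_\gamma([x_i,\infty))=(i-\frac12)/N$. For all $f\in\mathcal P$ and $x\in\R$,
\begin{equation}\label{interp}
|f(x)|\le N^C\sum_{i=1}^N|f(x_i)|\,e^{N\varphi_\gamma(x_i)-N\varphi_\gamma(x)},
\end{equation}
uniformly in small $\gamma\ge0$ and $z$ near $2$. For every interval $I\subset[-4,4]$ of length at least one,
\begin{equation}\label{nik}
\max_I|f|\le N^C\int_I|f| .
\end{equation}
\end{lem}
\begin{proof}
The density of $\mu_\gamma$ is at most $C(1+|y-z|^{-1/2})$, so the $x_i$ are $cN^{-2}$-separated. For every real $x$, the function $\ell_x(y)=\log\max\{|x-y|,N^{-10}\}$ has total variation at most $C\log N$ on $[-3,3]$. The distribution functions of $\sum_i\delta_{x_i}$ and $N\mu_\gamma$ differ by at most one. Together with the density bound this gives
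\[
\sum_l\ell_x(x_l)=N\int\log|x-y|\,\mu_\gamma(dy)+O(\log N).
\]
The sum $\sum_{l\ne i}\log|x-x_l|$ is at most the left side plus $10\log N$, with equality at $x=x_i$. Inserting this into Lagrange's interpolation formula proves \eqref{interp}.

On $[-4,4]$ the function $e^{-Nx^2/4}$ is within a factor two of its Taylor polynomial of degree $CN$. So \eqref{nik} follows from Markov's inequality $\max_I|Q'|\le2(\deg Q)^2\max_I|Q|$.
\end{proof}

\begin{lem}\label{lem:one}
Let $G\sim\GOE(N)$, $s\in[0,1]$ and $j\ge0$. Then
\[
\PP(\nu(G,2+s)\ge j+1)\le N^Ce^{-\frac23Ns^{3/2}}\,\PP(\nu(G,2+s)\ge j).
\]
\end{lem}
\begin{proof}
Label the eigenvalues in random order. Given the others, the first has density proportional to $|f|$ for some $f\in\mathcal P$. Lemma \ref{lem:interp} with $\gamma=0$ gives $\int_{2+s}^\infty|f|\le R\int_{-2}^2|f|$, with $R=N^Ce^{-\frac23Ns^{3/2}}$. By exchangeability, $\PP(\nu=i+1)\le NR\,\PP(\nu=i)$. Sum over $i\ge j$.
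\end{proof}

\begin{lem}\label{lem:bern}
Fix $C_0$. Uniformly in $1\le j\le C_0N\theta^3$ and $|s|\le C_0\theta^2$,
\[
\log\pi_j(2+s)=-2N\psi(j/N,s)+o(N\theta^3).
\]
\end{lem}
\begin{proof}
Fix $\hat s\in\R$ and $\kappa>\frac2{3\pi}(-\hat s)_+^{3/2}$. Let $z=2+\theta^2\hat s$ and $j=\lfloor\kappa N\theta^3\rfloor$. With $\gamma=4\omega\theta^4$ and $x=2+\theta^2y$ we have
\[
Y(x)^2=4\theta^2\Big(y-\frac\omega{y-\hat s}\Big)+\theta^4y^2 .
\]
So $\theta^{-3}\mu_\gamma([z,e_3])$ and $\theta^{-3}\Delta$ converge to the two expressions in \eqref{param}, locally uniformly in $\omega>0$. By the intermediate value theorem we can choose $\gamma$ with $\mu_\gamma([z,e_3])=j/N$ and $\Delta=\theta^3(\psi(\kappa,\hat s)+o(1))$. Then $x_1,\dots,x_j$ lie in $[z,e_3]$, and the other nodes lie in $[e_1,e_2]$.

If $f\in\mathcal P$ vanishes at $x_1,\dots,x_j$, then \eqref{interp} and \eqref{nik} with $I=[-4,4]$ give
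\[
\int_z^\infty f^2\le N^Ce^{-2N\Delta}\int_\R f^2 .
\]
If $f$ vanishes at all the other nodes, then \eqref{interp} and \eqref{nik} with $I=[z,4]$ give
\[
\int_\R f^2\le N^Ce^{2N\Delta}\int_z^\infty f^2 .
\]
These two spaces of functions have codimension $j$ and dimension $j$. By the min--max principle,
\[
\pi_{j+1}(z)\le N^Ce^{-2N\Delta},\qquad\pi_j(z)\ge N^{-C}e^{-2N\Delta}.
\]
In the same way $\gamma=0$ gives $\pi_1(2+s)\le N^Ce^{-2N\psi(0,s)}$ for $s>0$, and this bound is trivial for $s\le0$.

Now $\log N=o(N\theta^3)$, $\pi_j(z)$ is nonincreasing in $j$ and $z$, and $\psi$ is continuous. The uniform statement follows by applying these bounds on a fine finite grid of pairs $(\kappa,\hat s)$.
\end{proof}

\subsection{The tail estimate}

\begin{prop}\label{prop:tail}
Fix $C_0$ and let $G\sim\GOE(n)$ with $N-2\le n\le N$. Uniformly in integers $0\le k\le C_0L\theta^{-3}$ and in $|s|\le C_0\theta^2$,
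\[
\log\PP(\nu(G,2+s)\ge k)\le-N^2J(k/N,s)+o(NL).
\]
For $s\ge0$ equality holds.
\end{prop}
\begin{proof}
Write $\mathcal J(k)=N^2J(k/N,s)$. Changing $k$ by one changes $\mathcal J(k)$ by $O(N\theta^3)=o(NL)$. By interlacing we may thus take $n=N$. Let $T(k)=\PP(\nu(G,2+s)\ge k)$, and let $T_2(k)$ be the same probability for the GUE. By (R2),
\[
\prod_{j\le k}\pi_j\le T_2(k)\le\binom Nk\prod_{j\le k}\pi_j .
\]
Since $k\log N=o(NL)$, Lemma \ref{lem:bern} gives $\log T_2(k)=-2\mathcal J(k)+o(NL)$. By (R1) and interlacing,
\[
T(k)^2\le T_2(k)\le\sum_{i=0}^{2k}T(i)\,T(2k-1-i).
\]
The first inequality proves the upper bound. The second, together with that bound, yields an $i\in[k,2k]$ with
\begin{equation}\label{Ti}
\log T(i)\ge-2\mathcal J(k)+\mathcal J(2k-i)-o(NL).
\end{equation}
Let $s\ge0$. By passing to subsequences we may assume that $L/(N\theta^6)$ converges.

Suppose that the limit is positive. By \eqref{Ti} and the upper bound, $\mathcal J(i)+\mathcal J(2k-i)-2\mathcal J(k)\le o(N^2\theta^6)$. Strict convexity and \eqref{hom} force $i-k=o(N\theta^3)$. Then $T(k)\ge T(i)$ and \eqref{Ti} give the lower bound.

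Suppose that the limit is zero. Then $k=o(N\theta^3)$, so $\mathcal J(j)=\frac23jNs^{3/2}+o(NL)$ for $j\le2k$. Lemma \ref{lem:one} gives $\log T(k)\ge\log T(i)+\frac23(i-k)Ns^{3/2}-o(NL)$, and \eqref{Ti} again gives the lower bound.
\end{proof}

\begin{cor}\label{cor:tail}
For $b\in(0,1]$ and $\eps\in(0,1)$ there is an $\eta\in(0,1)$ such that, for $G$ as above,
\begin{align}
\PP\big(\nu(G,2+\sigma-\eta\theta^2)\ge(1+\eps)k_b\big)&\le e^{-(1+\eps/2)bNL/2},\label{Tplus}\\
\PP\big(\nu(G,2+\sigma+\eta\theta^2)\ge(1-\eps)k_b\big)&\ge e^{-(1-\eps/2)bNL/2}.\label{Tminus}
\end{align}
\end{cor}
\begin{proof}
By convexity, $J((1+\eps)\kappa,\sigma)\ge(1+\eps)J(\kappa,\sigma)$ and $J((1-\eps)\kappa,\sigma)\le(1-\eps)J(\kappa,\sigma)$. By \eqref{hom}, \eqref{scales} and the continuity of $\psi$, moving $\sigma$ by $\eta\theta^2$ changes $N^2J(k/N,\sigma)$ by at most $\eps bNL/8$ for all $k\le3k_b$, if $\eta$ is small. Apply Proposition \ref{prop:tail}.
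\end{proof}

\subsection{The counting function}
The next lemma follows from the standard Coulomb energy argument; compare \cite{BG,MM}.

\begin{lem}\label{lem:rigid}
Let $\eps\in(0,1)$ and $G\sim\GOE(n)$ with $N-2\le n\le N$. With probability at least $1-\exp(-N^{1+c})$,
\begin{equation}\label{rigid}
\sup_z|\nu(G,z)-N\mu_0((z,\infty))|\le N\theta^{3-\eps}.
\end{equation}
\end{lem}
\begin{proof}
We have $N\theta^{3-\eps}\ge N^{1/2+\eps/6}$. By interlacing it suffices to bound the supremum by $o(N^{1/2+\eps/6})$ when $n=N$. Let $\varrho=\sum_j\delta_{\lambda_j}-N\mu_0$ and
\[
\mathcal D^2=-\iint\log|x-y+i/N|\,\varrho(dx)\varrho(dy)=\int_0^\infty|\hat\varrho(v)|^2e^{-v/N}\frac{dv}v .
\]
The joint density of the eigenvalues is
\[
Z^{-1}\exp\Big(\frac12\sum_{j\ne l}\log|\lambda_j-\lambda_l|-\frac N4\sum_j\lambda_j^2\Big),
\]
where $\log Z=-\frac38N^2+O(N\log N)$ by Selberg's formula. Bound each logarithm by $\log|\lambda_j-\lambda_l+i/N|$, and use
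\[
\int\log|x-y+i/N|\,\mu_0(dy)=\frac{x^2}4-\frac12-\varphi_0(x)+O(1/N).
\]
The density is then at most $\exp(-\frac12\mathcal D^2-N\sum_j\varphi_0(\lambda_j)+CN\log N)$. Since $\int e^{-N\varphi_0}\le C$, we get $\PP(\mathcal D\ge N^{1/2+\eps/7})\le\exp(-N^{1+\eps/7})$.

By Esseen's smoothing inequality, the supremum in \eqref{rigid} is at most $C+C\int_0^N|\hat\varrho(v)|\,dv/v$. Splitting the integral at $1/N$ bounds this by $C(1+\|G\|+\mathcal D\sqrt{\log N})$. Finally $\PP(\|G\|>\sqrt N)\le e^{-cN^2}$.
\end{proof}

\section{Persistence at short distances and the upper bound}\label{sec:up}

The next proposition shows that a net of mesh slightly below $\sqrt\theta$ controls the spectrum on the much finer scale $\theta^2$.

\begin{prop}\label{prop:net}
Let $\eps,\eta\in(0,1)$. There is a deterministic set $\mathcal N$ of pairs $(\alpha,x)$ with $\log|\mathcal N|\le(1+\eps+o(1))NL/2$ such that w.h.p.\ the following holds. For every $(\alpha',x')$ there is an $(\alpha,x)\in\mathcal N$ with $|x-x'|\le\sqrt\theta$ and
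\[
\nu(M_{\alpha'}(x'),2+\sigma)\le\nu(M_\alpha(x),2+\sigma-\eta\theta^2)+2\theta^{-3}.
\]
\end{prop}
\begin{proof}
Let $\mathcal N$ be the product of a $\theta^3$-net of the vectors $\alpha$ and a $\theta^{(1+\eps)/2}$-net of $S_{N-1}$. The usual volume bound gives the stated size. Let $\mathcal Y$ be a $\theta^3$-net of $S_{N-1}$ with $|\mathcal Y|\le e^{CNL}$. Put $z_j=2+\sigma-(1-j/4)\eta\theta^2$ for $0\le j\le4$.

Fix $(\alpha,x)\in\mathcal N$ and $y\in\mathcal Y$ with $|x-y|\le\theta^{(1+\eps)/2}$, and take $G,G'$ from (H2). Then $G'=\rho G+\sqrt u\,G''$, where $G''$ is an independent GOE matrix and $u=1-\rho^2\le C\theta^{1+\eps}$. Condition on $G$, and assume that it satisfies \eqref{rigid} with $\eps/2$ in place of $\eps$. Let $A$ and $A'$ be the compressions of $G$ and $G'$ to the spectral subspace of $G$ for $(-\infty,z_0]$.

We first show that
\begin{equation}\label{res}
N^{-1}\Tr(z_1-A)^{-1}\le1+C\theta^{1-\eps/2}.
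\end{equation}
The function $\lambda\mapsto1/\max\{z_1-\lambda,\eta\theta^2/4\}$ is monotone and bounded by $C\theta^{-2}$. By \eqref{rigid}, it suffices to bound its $\mu_0$-integral by $1+C\theta$. The region $\lambda\ge2-2\theta^2$ contributes $O(\theta)$. Elsewhere the function is at most $(2-\lambda)^{-1}+2\theta^2(2-\lambda)^{-2}$. The first term has integral at most $1$, and the second has integral $O(\theta)$ over that region. This proves \eqref{res}.

The Sudakov--Fernique inequality compares $v\cdot G''v$ on the unit sphere with $2N^{-1/2}\mathbf g\cdot v$, where $\mathbf g$ is standard Gaussian. Completing the square gives
\[
\E[\lambda_1(A')\mid G]\le\E_{\mathbf g}\max_{|v|=1}\Big(\rho\,v\cdot Av+2\sqrt{u/N}\,\mathbf g\cdot v\Big)\le\rho z_1+\frac u{\rho N}\Tr(z_1-A)^{-1}.
\]
Since $\rho\le1-u/2$ and $z_1\ge2-\theta^2$, the terms of order $u$ cancel. By \eqref{res} the right side is at most
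\[
z_1+C(u\theta^{1-\eps/2}+u^2)=z_1+o(\theta^2).
\]

Both $\lambda_1(A')$ and $R=(\sum_i(\lambda_i(A')-z_2)_+^2)^{1/2}$ are $\sqrt{2u/N}$-Lipschitz functions of standard Gaussians, and $\sqrt{u/N}=o(\theta^2)$. So $R$ has conditional median zero, and Gaussian concentration gives
\[
\PP\big(\nu(A',z_3)\ge\theta^{-3}\mid G\big)\le\PP\big(R^2\ge\eta^2\theta/16\mid G\big)\le\exp(-cN\theta^{-\eps}).
\]
Outside this event, interlacing gives $\nu(G',z_3)\le\nu(G,z_0)+\theta^{-3}$. As $\theta^{-\eps}\gg L$, this estimate and Lemma \ref{lem:rigid} allow a union bound over all $e^{CNL}$ choices of $(\alpha,x,y)$.

Given $(\alpha',x')$, choose $\alpha$ and $y$ within $\theta^3$ of $\alpha'$ and $x'$, and then $x$ within $\theta^{(1+\eps)/2}$ of $y$. By (H3), $\|\widetilde M_{\alpha'}(x')-\widetilde M_\alpha(y)\|\le C\theta^3$. Therefore
\[
\nu(M_{\alpha'}(x'),z_4)\le\nu(\widetilde M_\alpha(y),z_3)\le\nu(G',z_3)+2\le\nu(M_\alpha(x),z_0)+\theta^{-3}+2.\qedhere
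\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}(1)]
Take $\eta$ from Corollary \ref{cor:tail} with $b=1$, and apply Proposition \ref{prop:net} with $\eps/4$. By (H1), \eqref{Tplus} and a union bound, w.h.p.\ $\nu(M_\alpha(x),2+\sigma-\eta\theta^2)\le(1+\eps)k_1$ on all of $\mathcal N$. Since $\theta^{-3}=o(k_1)$ and $\eps$ is arbitrary, the claim follows.
\end{proof}

\section{Decorrelation at long distances}\label{sec:dec}

In this section $C_0$ is fixed and $1\le k\le C_0L\theta^{-3}$. Let $G_t$ be the process of (R3) with $n=N-2$. Let $\Pi_t$ be the projection onto its top $k$ eigenvectors, and let $\boldsymbol\lambda$ denote its eigenvalue paths.

\begin{lem}\label{lem:overlap}
Let $\eps\in(0,1)$ and $B>0$. For each $t\ge\theta^{1-\eps}$, outside an event of probability $e^{-BNL}$,
\[
\E[\Tr\Pi_0\Pi_t\mid\boldsymbol\lambda]\le CL^7\min\{t,1\}^{-3},
\]
where $C$ does not depend on $t$.
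\end{lem}
\begin{proof}
Put $t_0=\min\{t,1\}/2$ and $\delta=t_0^2/L^4$. Then $\delta^{3/2}\gg\theta^{3-\eps}$. Call a spectrum \emph{regular} if
\begin{itemize}
\item[(a)] every interval of length $\delta$ in $[-2,2]$ contains at least $cN\delta^{3/2}$ eigenvalues, and
\item[(b)] at most $B'L\delta^{-3/2}$ eigenvalues lie outside $[-2-\delta,2+\delta]$.
\end{itemize}
Take $c$ small and $B'$ large. By Lemmas \ref{lem:rigid} and \ref{lem:one}, at a fixed time both counts hold even for intervals of length $\delta/2$ and for $[-2-\delta/2,2+\delta/2]$, except with probability $e^{-2BNL}$. During a time interval of length $N^{-3}$ the matrix moves by at most $N^{-1/2}\ll\delta$ in norm, except with probability $e^{-N^2}$. A union bound over a grid shows that the spectrum is regular throughout $[0,t_0]\cup[t-t_0,t]$, except with probability $e^{-BNL}$. Assume this.

Let $\mathcal U_{s,s'}$ be the propagator of \eqref{flow}. It is doubly stochastic, hence a contraction of $\ell^2$. Let $\mathbf 1_k$ be the indicator vector of $\{1,\dots,k\}$. By (R3),
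\begin{equation}\label{split}
\E[\Tr\Pi_0\Pi_t\mid\boldsymbol\lambda]=\mathbf 1_k\cdot\mathcal U_{0,t}\mathbf 1_k\le|\mathcal U_{0,t_0}\mathbf 1_k|\;|\mathcal U_{t-t_0,t}^{\mathsf T}\mathbf 1_k| .
\end{equation}
Let $f=\mathcal U_{0,s}\mathbf 1_k$ with $s\le t_0$, so that $0\le f\le1$ and $\sum_if(i)=k$. Cut $[-2-\delta,2+\delta]$ into intervals with lengths in $[2\delta,4\delta]$. Group the indices into blocks $I$ according to the interval that contains $\lambda_i(s)$. By (a), $|I|\ge cN\delta^{3/2}$. Keeping only pairs within a block, we get
\begin{align*}
-\frac d{ds}|f|^2=\sum_{i\ne j}\frac{(f(i)-f(j))^2}{N(\lambda_i-\lambda_j)^2}
&\ge\sum_I\frac{|I|}{8N\delta^2}\Big(\sum_{i\in I}f(i)^2-\frac1{|I|}\Big(\sum_{i\in I}f(i)\Big)^2\Big)\\
&\ge c\delta^{-1/2}\Big(|f|^2-B'L\delta^{-3/2}-\frac{Ck^2}{N\delta^{3/2}}\Big).
\end{align*}
By \eqref{scales}, $k^2\le CNL$. Since $\delta^{-1/2}t_0=L^2$ and $k\le e^{4L}$, Gronwall's inequality gives
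\[
|\mathcal U_{0,t_0}\mathbf 1_k|^2\le ke^{-cL^2}+CL\delta^{-3/2}\le CL^7t_0^{-3}.
\]
The generator in \eqref{flow} is symmetric, so $\mathcal U_{t-t_0,t}^{\mathsf T}$ is the propagator along the reversed path. The last factor in \eqref{split} therefore obeys the same bound.
\end{proof}

Let $\phi:\R\to[0,C_0N\theta^3]$ be nonincreasing and $C_0N\theta$-Lipschitz. For a symmetric matrix $G$ of any size larger than $k$, put
\begin{equation}\label{F}
F(G)=\exp\Big(-\sum_{i\le k}\phi(\lambda_i(G))\Big)\in[e^{-C_0^2NL},1].
\end{equation}
For $\GOE(N-2)$ matrices $G,G'$ with correlation $\rho$, let $\Phi(\rho)=\E[F(G)F(G')]/(\E F(G))^2$.

\begin{prop}\label{prop:dec}
Let $\eps\in(0,1)$. For $|\rho|\le1-\theta^{1-\eps}$,
\[
\log\Phi(\rho)\le\frac{CN\theta^2L^7}{(1-|\rho|)^2}.
\]
\end{prop}
\begin{proof}
By the Hermite expansion of $F$, the function $\Phi$ is a power series with nonnegative coefficients. So we may assume $\rho=e^{-t/2}>0$. Then $\min\{t,1\}\ge1-\rho$. As $F$ is Lipschitz, the same expansion gives
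\[
\frac d{d\rho}\E[F(G_0)F(G_t)]=\frac2N\,\E\Tr\big[\nabla F(G_0)\nabla F(G_t)\big].
\]
Almost surely $0\le\nabla F(G_t)\le C_0N\theta\,F(G_t)\Pi_t$ as matrices. The derivative is thus at most
\[
CN\theta^2\,\E[F(G_0)F(G_t)\Tr\Pi_0\Pi_t].
\]
The product $F(G_0)F(G_t)$ is a function of $\boldsymbol\lambda$, so we can condition on $\boldsymbol\lambda$ and apply Lemma \ref{lem:overlap} with $B=2C_0^2+1$. By \eqref{F}, the exceptional event contributes at most $ke^{-BNL}\le\E[F(G_0)F(G_t)]$ to the expectation. Hence $(\log\Phi)'(\rho)\le CN\theta^2L^7(1-\rho)^{-3}$. Integrate from $\rho=0$, where $\Phi=1$.
\end{proof}

\section{The lower bound}\label{sec:low}

We set up the second moment so that it also serves for Theorem \ref{thm:field}. Fix $\alpha$ with $\alpha_2^2<1$ and write $M=M_\alpha$. Fix $b\in(0,1]$ and $\eps\in(0,1)$, take $\eta$ from Corollary \ref{cor:tail}, and put
\[
k=\lceil(1-\eps)k_b\rceil,\qquad k'=\lceil(1-\eps)k\rceil,\qquad z_-=2+\sigma+\tfrac12\eta\theta^2,\qquad z_+=2+\sigma+\eta\theta^2 .
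\]
Let $\phi$ equal $2NL/(\eps k)$ on $(-\infty,z_-]$, vanish on $[z_+,\infty)$, and be linear in between. By \eqref{scales} it meets the requirements of Section \ref{sec:dec}. The function $F$ in \eqref{F} has three properties.
\begin{itemize}
\item[(F1)] For $G\sim\GOE(N-2)$ we have $\E F(G)\ge e^{-(1-\eps/2)bNL/2}$, by \eqref{Tminus}. As $F\le1$, it follows that $\Phi\le e^{(1-\eps/2)bNL/2}$.
\item[(F2)] If $F(M)\ge e^{-2NL}$, then $\lambda_{k'}(M)>z_-$.
\item[(F3)] If $G$ is a compression of $M$ of codimension one, then $F(G)\le F(M)\le e^{CN\theta^3}F(G)$. Indeed $\lambda_i(M)\ge\lambda_i(G)\ge\lambda_{i+1}(M)$, so the exponents differ by at most $\max\phi$.
\end{itemize}

Let $W(x)\ge0$ be a function of $h_P(x)$ and $|\gsp h_P(x)|$ with $\E W(x)=1$. For $x\cdot y=r$ put
\[
u=1-r^2,\qquad\Xi(r)=u^{(N-3)/2}\,\E[W(x)W(y)].
\]

\begin{lem}\label{lem:second}
Suppose that $\Xi\le N^C$ everywhere, and that
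\begin{equation}\label{Xi}
\Xi\le e^{-cN}\ \text{ if }u\le\tfrac12,\qquad\Xi\le e^{-(1-\eps/2)bNL/2}\ \text{ if }u\le\theta^{1-\eps b/4}.
\end{equation}
Then with probability at least $\exp(-CN\theta^2L^7)$ there is an $x\in S_{N-1}$ with $F(M(x))W(x)\ge e^{-NL/2}$.
\end{lem}
\begin{proof}
Let $X$ be the average of $F(M(x))W(x)$ over $S_{N-1}$. By (H1), (F3) and (F1), $\E X\ge\E F(G)\ge2e^{-NL/2}$. The overlap of two uniform points has density at most $C\sqrt N\,u^{(N-3)/2}$. By (H2) and (F3),
\[
\frac{\E X^2}{(\E X)^2}\le C\sqrt N\,e^{CN\theta^3}\sup_{|r|<1}\Xi(r)\,\Phi(\rho(r)).
\]
Note that $1-|\rho(r)|\ge(1-\alpha_2^2)(1-|r|)\ge cu$. We bound the supremum in three ranges.
\begin{itemize}
\item If $u\le\theta^{1-\eps b/4}$, then $\Xi\Phi\le1$ by (F1) and \eqref{Xi}.
\item If $\theta^{1-\eps b/4}\le u\le\frac12$, then Proposition \ref{prop:dec} gives $\log\Phi\le CN\theta^{\eps b/2}L^7=o(N)$. So again $\Xi\Phi\le1$.
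\item If $u\ge\frac12$, then Proposition \ref{prop:dec} gives $\Xi\Phi\le N^C\exp(CN\theta^2L^7)$.
\end{itemize}
Since $N\theta^2\ge N^{2/3}$, we get $\E X^2\le\exp(CN\theta^2L^7)(\E X)^2$. By the Paley--Zygmund inequality, $X\ge\E X/2$ with the stated probability.
\end{proof}

Gaussian concentration raises this small probability to a high one. If $\Psi\ge0$ is a $C/\sqrt N$-Lipschitz function of $g$, then
\begin{equation}\label{boost}
\PP(\Psi=0)\ge\exp(-CN\theta^2L^7)\quad\Longrightarrow\quad\Psi\le C'\theta L^{7/2}\ \text{ w.h.p.}
\end{equation}
Indeed, the lower tail bound forces $\E\Psi=O(\theta L^{7/2})$, and the upper tail bound then applies.

\begin{proof}[Proof of Theorem \ref{thm:matrix}(2)]
Take $b=1$ and $W=1$, for which the assumptions of Lemma \ref{lem:second} hold. Let
\[
d(x)=\Big(\sum_{i\le k'}\big(z_--\lambda_i(M(x))\big)_+^2\Big)^{1/2},\qquad\Psi=\min_{|x|=1}d(x).
\]
By (H4), $\Psi$ is $C/\sqrt N$-Lipschitz. By (F2), it vanishes on the event of Lemma \ref{lem:second}. So by \eqref{boost}, w.h.p.\ some $x$ has $d(x)\le C\theta L^{7/2}$. Each $i\le k'$ with $\lambda_i(M(x))\le2+\sigma$ adds at least $\eta^2\theta^4/4$ to $d(x)^2$. Hence
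\begin{equation}\label{count}
\nu(M(x),2+\sigma)\ge k'-C\theta^{-2}L^7\ge\big((1-\eps)^2-o(1)\big)k_b ,
\end{equation}
where we used \eqref{scales}. As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{TAP solutions in weak fields}\label{sec:field}

In this section $\xi(x)=x^p$, $h=h_p$ and $\sigma=0$, and $M=M_\alpha$ with $\alpha_p=1$. Then $L\sim\frac16\log N$. Let $0\le a<1/12$ and $b=1-12a$, so that
\[
k_b\sim\sqrt{bN\log N/(6\pi)}.
\]
For $m=\sqrt q\,x$, formula \eqref{grad} becomes
\begin{equation}\label{gradpure}
N^{-1}\nabla\HT(m)=\beta q^{(p-1)/2}\Big(\nabla h(x)-\frac{w+1/w}2\,pE_\infty\,x\Big).
\end{equation}

We choose a weight that makes this vector small when $w=1$. Let $\delta=N^{-a}/L$ and $\chi=1-\delta^2$. Put $Z(x)=(\sqrt Nh(x),\sqrt{N/p}\,\gsp h(x))$, $\zeta=(\sqrt NE_\infty,0)$ and
\[
W(x)=\delta^{-N}\exp\Big(\frac{|\zeta|^2}2-\frac{|\zeta-\sqrt\chi\,Z(x)|^2}{2\delta^2}\Big).
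\]
The next lemma is a smoothed version of Subag's two-point computation \cite{Sub17} at the threshold energy.

\begin{lem}\label{lem:W}
We have $\E W(x)=1$, and $W$ satisfies the assumptions of Lemma \ref{lem:second}.
\end{lem}
\begin{proof}
Let $\widetilde Z(x)$ be $\sqrt\chi\,Z(x)$ plus $\delta$ times a standard Gaussian vector, drawn independently for $x$ and for $y$. Then $W(x)$ is the density of $\widetilde Z(x)$ at $\zeta$ given $h$, divided by its unconditional density. So $\E W(x)=1$, and $\E[W(x)W(y)]$ is the joint density of $(\widetilde Z(x),\widetilde Z(y))$ at $(\zeta,\zeta)$ divided by the product of the marginal densities. Put
\[
v=\chi r^{p-2},\qquad S=\frac{1-v^2r^2}{u}.
\]
Then $Su\ge\delta^2$, and $S\ge\sum_{j=0}^{p-2}r^{2j}\ge\max\{1+r^2,(p-1)|r|^{p-2}\}$.

The coordinates orthogonal to $x$ and $y$ form $N-2$ independent pairs with correlation $vr$. They contribute the factor $(Su)^{-(N-2)/2}$. The other four coordinates are independent of these. They are noisy values and derivatives of $\sqrt Nh$ along the great circle through $x$ and $y$, on which $\sqrt Nh$ is stationary with covariance $\cos^p$. Their covariance matrix is at least $\delta^2$ times the identity. The sum of the two values divided by $\sqrt2$ has, given their difference and the two derivatives, the conditional variance
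\[
V=1+vr^2-\frac{pv^2r^2u}{1-vr^2+(p-1)vu}.
\]
These four coordinates therefore contribute at most $\delta^{-4}\exp(NE_\infty^2(1-1/V))$. Simplifying,
\[
1-\frac1V=\frac{v(S-1)}{(1+v)(S+(p-1)v)}\le\frac12 .
\]
It follows that
\[
\Xi(r)\le C\delta^{-5}e^{-(N-3)D(S,v)},\qquad D(S,v)=\frac12\log S-\frac{4(p-1)}p\,\frac{v(S-1)}{(1+v)(S+(p-1)v)} .
\]

If $v\le0$, then $D\ge\frac12\log S$. If $v\in(0,1]$, then $D(1,v)=0$, and the inequality $(S+(p-1)v)^2\ge4S(p-1)v$ gives
\[
\partial_SD\ge\frac{(p-2)(1-v)}{2pS(1+v)}\ge0 .
\]
The first inequality here is strict unless $S=(p-1)v$. Hence $D\ge0$ always, and by compactness $D\ge c$ when $S\ge3/2$. The latter holds if $u\le\frac12$. This gives $\Xi\le N^C$ and the first bound in \eqref{Xi}.

Finally $D\ge\frac12\log(\delta^2/u)-2$ and $\log(1/\delta)=(6a+o(1))L$. So for $u\le\theta^{1-\eps b/4}$,
\[
D\ge\big(1-\eps b/4-12a-o(1)\big)L/2=\big(1-\eps/4-o(1)\big)bL/2 .
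\]
This gives the second bound in \eqref{Xi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}]
Since $K_N(\beta,a)$ is nonincreasing in $a$, it suffices to treat $a<1/12$.

\emph{Upper bound.} Work on the event (H3). Let $m=\sqrt q\,x'$ satisfy $\ind(m)\ge2$ and $|\nabla\HT(m)|\le N^{1-a}$. Here $m\ne0$, since $\nabla^2\HT(0)=-NI$. By Lemma \ref{lem:red}, $1/w(q)\le\|M(x')\|\le C$, so $q\ge c$. By \eqref{gradpure}, $|\gsp h(x')|\le CN^{-a}$.

Apply Proposition \ref{prop:net} with $\eps b/4$ and with $\eta$ from Corollary \ref{cor:tail}. As $\sqrt\theta\le N^{-a}$, the net point $(\alpha,x)$ assigned to $x'$ satisfies $|\gsp h(x)|\le CN^{-a}$. By (H1), for a fixed net point this event is independent of $M_\alpha(x)$ and has probability at most
\[
(CN^{-a})^{N-1}=e^{-(12a+o(1))NL/2}.
\]
By \eqref{Tplus}, the expected number of net points at which it holds together with $\nu(M_\alpha(x),2-\eta\theta^2)\ge(1+\eps)k_b$ is at most
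\[
\exp\Big(\big(1+\eps b/4-12a-(1+\eps/2)b+o(1)\big)NL/2\Big)\le e^{-cNL}.
\]
Hence w.h.p.\ $K_N(\beta,a)\le(1+\eps)k_b+2\theta^{-3}+1$.

\emph{Lower bound.} We have $F\le1$ and $W\le\delta^{-N}e^{|\zeta|^2/2}\le e^{NL/2}$. So the point provided by Lemmas \ref{lem:second} and \ref{lem:W} satisfies $F(M(x))\ge e^{-NL}$ and $W(x)\ge e^{-NL/2}$. The first inequality gives $d(x)=0$ by (F2). The second gives $|\zeta-\sqrt\chi\,Z(x)|^2\le2\delta^2NL$, and hence $|\nabla h(x)-pE_\infty x|\le C_1\delta\sqrt L$ for a constant $C_1$. By (H4) we can apply \eqref{boost} to
\[
\Psi=\min_{|x|=1}\Big[d(x)+\big(|\nabla h(x)-pE_\infty x|-C_1\delta\sqrt L\big)_+\Big].
\]
So w.h.p.\ there is an $x$ that satisfies \eqref{count} and
\[
|\nabla h(x)-pE_\infty x|\le C_1\delta\sqrt L+C\theta L^{7/2}=o(N^{-a}).
\]
Since $\beta\ge\bc$, the equation $w(q)=1$ has a largest root $q_{\min}\in(0,1)$. Let $m=\sqrt{q_{\min}}\,x$. Then $|\nabla\HT(m)|\le N^{1-a}$ by \eqref{gradpure}, and $\ind(m)\ge((1-\eps)^2-o(1))k_b$ by Lemma \ref{lem:red}. Letting $\eps\downarrow0$ completes the proof.
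\end{proof}

\end{document}
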